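\documentclass[reqno]{amsart}
\usepackage{natbib}
\usepackage{amssymb}
\usepackage{hyperref}
\renewcommand{\cite}{\citet}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A short proof of the LDP for the greedy exploration]{A Short Proof of the
Large Deviation Principle for the Greedy Exploration of Sparse
Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Large deviation principle, greedy exploration, Erd\H{o}s--R\'enyi graphs,
change of measure, Poisson random walk}

\begin{abstract}
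We give a short proof of the sample-path large deviation principle of Bermolen,
Goicoechea, Jonckheere and Mordecki for the greedy exploration of the
Erd\H{o}s--R\'enyi graph $G(N,c/N)$, with $c>0$ fixed. The binomial transition
probabilities telescope along a trajectory. This shows that, up to a factor
polynomial in $N$, the law of the exploration is that of a stopped random walk with
i.i.d.\ shifted Poisson steps, exponentially tilted by a bounded continuous
functional. The only large deviation results that we quote are Mogulskii's theorem
for i.i.d.\ sums and the contraction principle.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The \emph{greedy algorithm} builds an independent set in a graph with $N$ vertices
by repeating one operation: choose one of the remaining vertices at random, put it
in the set, and delete it together with its neighbors. Write $Z_k^N$ for the number
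of vertices deleted, or \emph{explored}, during the first $k$ steps. The number
$T_N^*$ of steps needed to exhaust the graph is the size of the resulting maximal
independent set.

This procedure is a basic benchmark for the independent set problem, and it is also
the graph version of random sequential adsorption (see \cite{Evans}). On the sparse
Erd\H{o}s--R\'enyi (ER) graph $G(N,c/N)$, the sequence $\{Z_k^N\}_k$ is a Markov
chain with binomial increments. Its fluid and diffusion limits can be found in
\cite{BJS}, and exponential tail bounds for $T_N^*$ go back to \cite{Pittel}.

A large deviation principle (LDP) for the whole rescaled trajectory was established
by \cite{BGJM}. The difficulty is that the law of the increments depends on both the
state and $N$, and degenerates as the chain approaches absorption. Their proof
follows the program of \cite{FK}. It goes through the convergence of nonlinear
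generators, a comparison principle for viscosity solutions of a Hamilton--Jacobi
equation, and a control representation of the limit semigroup. The same program was
applied to configuration models by \cite{BGJ}. \cite{Kolesnik} found a brief
argument, based on a discrete Euler--Lagrange equation, that gives the tail
exponents of $T_N^*$ in closed form together with the optimal trajectories. That
argument concerns the final size and does not give the LDP on path space, for which
we know of no earlier proof besides the original one.

In this article we prove the path LDP by a single explicit change of measure. The
reference process is the random walk with i.i.d.\ steps $1+\mathrm{Poisson}(c)$,
stopped at level $N$. We do not compare the two processes step by step, since their
increments are very different near absorption. We compare the probabilities of
complete trajectories, where nearly all the factorials cancel. For a rescaled
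trajectory $y$ that reaches $1$ at time $T$, the ratio of the two probabilities is
\[
\exp\big(NG(y)+O(\log N)\big),\qquad
G(y)=-1+\int_0^T\big[c\,y(t)-\log(1-y(t))\big]\dd t .
\]
The increments of $y$ do not appear in $G$. Moreover, each step explores at least
one vertex, so $1-y(t)\ge T-t$, and the logarithmic singularity is handled by
dominated convergence. Thus $G$ is bounded and continuous on the relevant set of
paths, and the LDP passes from the walk to the exploration. No approximation of
paths or separate tightness estimate is needed.

The ingredients have well-known precedents. The transfer of an LDP under a bounded
continuous tilt is due to \cite{Varadhan}; we repeat the short argument. Writing the
law of an exploration of a random graph in terms of a Poisson walk is classical for
breadth-first search, see \cite{Spencer} and \cite{HS}. The interpretation of the
cost function through Poisson variables, with a state-dependent mean, is in
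\cite{BGJM}. What we add is the likelihood ratio for the greedy chain with respect
to a walk of \emph{fixed} mean, and the observation that its exponent remains
continuous in spite of the absorption.

Section~\ref{sec:main} fixes the notation and states the LDP, with a corollary for
$T_N^*$. Section~\ref{sec:proof} recalls the two classical results that we use and
gives the proof in four steps.

\section{Main Results}\label{sec:main}

Throughout, $c>0$ is fixed and $N>c$. We write $E=[0,1]$, $D_E[0,1]$ for the space
of c\`adl\`ag functions from $[0,1]$ to $E$, $\|\cdot\|$ for the supremum norm, and
$[\,\cdot\,]$ for the integer part.

\subsection{Greedy exploration algorithm}
All the vertices of $G(N,c/N)$ start out unexplored. In each step, a uniformly
chosen unexplored vertex joins the independent set, and both this vertex and its
unexplored neighbors become explored. No pair of vertices that are still unexplored
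has been examined. Hence the number $Z_k^N$ of explored vertices is a Markov chain
with $Z_0^N=0$ and, given $Z_k^N=z<N$,
\begin{equation}\label{eq:chain}
Z_{k+1}^N-z-1\sim\mathrm{Binomial}\Big(N-z-1,\ \frac cN\Big).
\end{equation}
The chain reaches $N$ at a time $T_N^*\le N$ and stays there. Its rescaled version
is
\[
Y_t^N=\frac{Z^N_{[Nt]}}{N},\qquad t\in[0,1].
\]

\subsection{Large Deviation Principle}
Random elements $\{V^N\}_N$ of a metric space satisfy an LDP with good rate function
$R$ if the level sets $\{R\le a\}$, $a<\infty$, are compact and
\[
\liminf_N\frac1N\log\PP(V^N\in O)\ge-\inf_O R,\qquad
\limsup_N\frac1N\log\PP(V^N\in F)\le-\inf_F R
\]
for every open set $O$ and every closed set $F$. Define the cost function
$L:E\times\R\to[0,+\infty]$ by
\begin{equation}\label{eq:L}
L(x,\beta)=
\begin{cases}
(\beta-1)\Big[\log\dfrac{\beta-1}{c(1-x)}-1\Big]+c(1-x)
   &\text{if }x<1,\ \beta>1,\\[4pt]
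c(1-x)&\text{if }x<1,\ \beta=1,\\
0&\text{if }x=1,\ \beta=0,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
Let $\HH_L$ consist of the absolutely continuous $\varphi:[0,1]\to E$ with
$\varphi(0)=0$ and $\int_0^1L(\varphi,\dot\varphi)\dd t<\infty$. For the Skorohod
topology, the following is Theorem~2.1 of \cite{BGJM}.

\begin{theorem}[LDP for $\{Y^N\}_N$]\label{thm:main}
For every fixed $c>0$, the sequence $\{Y^N\}_N$ satisfies an LDP on $D_E[0,1]$, with
either the Skorohod or the uniform topology, with good rate function
\[
I(\varphi)=
\begin{cases}
\int_0^1L(\varphi,\dot\varphi)\dd t&\text{if }\varphi\in\HH_L,\\
+\infty&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The theorem is proved in Section~\ref{sec:proof}.

\begin{remark}[Decomposition of the cost]
For $0\le x<1$ put
\[
g(x)=cx-\log(1-x)\ge0 .
\]
Expanding the logarithm in \eqref{eq:L} gives
\begin{equation}\label{eq:split}
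L(x,\beta)=L(0,\beta)-g(x)-\beta\log(1-x),\qquad x<1,\ \beta\ge1 .
\end{equation}
The first term is the cost function of a random walk, the second does not involve
the velocity, and the third is a total derivative along a path. Our change of
measure is the counterpart of this identity for finite $N$.
\end{remark}

\subsection{LDP for the size of the independent set}
The time at which a path reaches $1$ is not a continuous function on $D_E[0,1]$. It
is, however, Lipschitz on the smaller space where our proof takes place. This gives
the following consequence, also proved in Section~\ref{sec:proof}.

\begin{corollary}\label{cor:size}
For every fixed $c>0$, the sequence $\{T_N^*/N\}_N$ satisfies an LDP on $[0,1]$ with
good rate function
\[
\tau\mapsto\inf\{I(\varphi):\ \varphi\in\HH_L
\text{ first reaches $1$ at time }\tau\}.
\]
\end{corollary}

For the explicit evaluation of the tail exponents of $T_N^*/N$, which we do not
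repeat, see \cite{BGJM} and \cite{Kolesnik}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Classical tools and outline}
We use two textbook results.

\smallskip\noindent
\textbf{Mogulskii's theorem} (\cite{Mogulskii}; see Theorem~5.1.2 of \cite{DZ} and
the remarks after it). \emph{Let $\eta_1,\eta_2,\dots$ be i.i.d.\ real random
variables such that $\Lambda(\alpha)=\log\mathbb{E}e^{\alpha\eta_1}$ is finite for
all $\alpha\in\R$, and let
$\Lambda^*(\beta)=\sup_\alpha\{\alpha\beta-\Lambda(\alpha)\}$. Then the paths
$t\mapsto\frac1N\sum_{k\le[Nt]}\eta_k$ satisfy an LDP on $(D_\R[0,1],\|\cdot\|)$
with a good rate function. It equals $\int_0^1\Lambda^*(\dot w)\dd t$ if $w$ is
absolutely continuous with $w(0)=0$, and $+\infty$ otherwise.}

\smallskip\noindent
\textbf{Contraction principle} (Theorem~4.2.1 of \cite{DZ}). \emph{If $\{V^N\}_N$
satisfies an LDP with good rate function $R$ and $f$ is a continuous map between
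metric spaces, then $\{f(V^N)\}_N$ satisfies an LDP with good rate function
$y\mapsto\inf\{R(v):f(v)=y\}$.}

\smallskip
All our random paths take countably many values, so the supremum norm causes no
measurability problem.

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ Poisson variables with mean $c$. The
\emph{reference walk} $X^N$ is defined by
\[
X_t^N=S_t^N\wedge1,\qquad S_t^N=\frac1N\sum_{k=1}^{[Nt]}(1+\xi_k).
\]
We work in the space $\K$, with the uniform distance, of those
$\varphi\in D_E[0,1]$ for which there is a time $T=T(\varphi)\in[0,1]$ such that
\begin{equation}\label{eq:K}
1-\varphi(t)\ge T-t\quad\text{for }t<T,\qquad
\varphi(t)=1\quad\text{for }t\ge T.
\end{equation}
Necessarily $T(\varphi)$ is the first time that $\varphi$ equals $1$. Two subsets of
$\K$ will be used.
\begin{itemize}
\item $\mathcal P_N$ is the finite set of paths $y(t)=z_{[Nt]}/N$, where
$0=z_0<z_1<\dots<z_m=N$ are integers and $z_k=N$ for $k>m$. Since $N-z_k\ge m-k$,
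such a path satisfies \eqref{eq:K} with $T=m/N$. Both $X^N$ and $Y^N$ take their
values in $\mathcal P_N$.
\item $\HH$ is the set of absolutely continuous $\varphi:[0,1]\to E$ with
$\varphi(0)=0$ such that, for some $T\in(0,1]$, we have $\dot\varphi\ge1$ a.e.\ on
$[0,T]$ and $\varphi=1$ on $[T,1]$. Integrating $\dot\varphi$ over $[t,T]$ gives
\eqref{eq:K}.
\end{itemize}
For $\varphi\in\K$ define
\[
G(\varphi)=-1+\int_0^{T(\varphi)}g(\varphi)\dd t,\qquad
J(\varphi)=
\begin{cases}
\int_0^{T(\varphi)}L(0,\dot\varphi)\dd t&\text{if }\varphi\in\HH,\\
+\infty&\text{otherwise.}
\end{cases}
\]
Step~1 shows that $J$ is the rate function of $X^N$. Step~2 shows that the law of
$Y^N$ is essentially that of $X^N$ weighted by $e^{NG}$. Step~3 checks that $G$ is
bounded and continuous. Step~4 identifies $J-G$ with $I$ and concludes.

\subsection{Step 1: LDP for the reference walk}

\begin{proposition}\label{prop:walk}
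The sequence $\{X^N\}_N$ satisfies an LDP on $\K$ with good rate function $J$.
\end{proposition}

\begin{proof}
For $\eta_k=1+\xi_k$ we have $\Lambda(\alpha)=\alpha+c(e^\alpha-1)$ and
$\Lambda^*(\beta)=L(0,\beta)$. The map $w\mapsto w\wedge1$ is $1$-Lipschitz. By the
two results above, $\{X^N\}_N$ satisfies an LDP on $(D_\R[0,1],\|\cdot\|)$ with good
rate function
\[
\varphi\mapsto\inf\Big\{\int_0^1L(0,\dot w)\dd t:\
w\text{ absolutely continuous},\ w(0)=0,\ w\wedge1=\varphi\Big\}.
\]
A finite integral forces $\dot w\ge1$ a.e., and then $w\wedge1\in\HH$. So the
infimum is $+\infty$ outside $\HH$. If $\varphi\in\HH$, every admissible $w$ agrees
with $\varphi$ on $[0,T(\varphi)]$. Since $L\ge0$ and $L(0,1+c)=0$, it is optimal to
continue with slope $1+c$, and the infimum is $J(\varphi)$. Finally, $\K$ contains
all the values of $X^N$ and all the paths of finite rate. Intersecting a set with
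$\K$ therefore changes neither its probability nor the infimum of the rate over it,
and the LDP holds on $\K$.
\end{proof}

\subsection{Step 2: The change of measure}

\begin{proposition}\label{prop:ratio}
As $N\to\infty$, uniformly in $y\in\mathcal P_N$,
\[
\PP(Y^N=y)=e^{NG(y)+O(\log N)}\,\PP(X^N=y).
\]
\end{proposition}

\begin{proof}
Let $y$ correspond to $0=z_0<\dots<z_m=N$. Put $u_k=N-z_k$ and
$d_k=z_k-z_{k-1}-1$. Then $u_0=N$, $u_m=0$, $u_{k-1}-1=u_k+d_k$ and
$d_1+\dots+d_m=N-m$. By \eqref{eq:chain},
\[
\PP(Y^N=y)=\prod_{k=1}^m\frac{(u_{k-1}-1)!}{u_k!\,d_k!}
\Big(\frac cN\Big)^{d_k}\Big(1-\frac cN\Big)^{u_k}.
\]
The product $\prod_{k=1}^m(u_{k-1}-1)!/u_k!$ telescopes to
$N!/(u_0u_1\cdots u_{m-1})$, so
\begin{equation}\label{eq:PY}
\PP(Y^N=y)=\frac{N!}{N^N}\,\Big(1-\frac cN\Big)^{u_1+\dots+u_m}\,
\prod_{k=0}^{m-1}\frac N{u_k}\ \prod_{k=1}^m\frac{c^{d_k}}{d_k!}.
\end{equation}
On the other hand, $X^N=y$ means that $\xi_k=d_k$ for $k<m$ and $\xi_m\ge d_m$.
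Hence
\begin{equation}\label{eq:PX}
\PP(X^N=y)=\theta\,e^{-cm}\prod_{k=1}^m\frac{c^{d_k}}{d_k!},\qquad
\theta=\sum_{i\ge0}\frac{c^i\,d_m!}{(d_m+i)!}\in[1,e^c],
\end{equation}
where the upper bound on $\theta$ comes from $(d_m+i)!\ge d_m!\,i!$.

Stirling's formula gives $\log(N!/N^N)=-N+O(\log N)$. Also
$\log(1-c/N)=-c/N+O(N^{-2})$ and $u_1+\dots+u_m=\sum_{k=0}^{m-1}u_k-N\le N^2$, so
\[
(u_1+\dots+u_m)\log\Big(1-\frac cN\Big)=-\frac cN\sum_{k=0}^{m-1}u_k+O(1).
\]
The implied constants depend only on $c$. Dividing \eqref{eq:PY} by \eqref{eq:PX},
we get
\[
\log\frac{\PP(Y^N=y)}{\PP(X^N=y)}
=-N+\sum_{k=0}^{m-1}\Big[c\Big(1-\frac{u_k}N\Big)-\log\frac{u_k}N\Big]+O(\log N).
\]
The sum equals $\sum_{k=0}^{m-1}g(z_k/N)=N\int_0^{m/N}g(y)\dd t=NG(y)+N$.
\end{proof}

\subsection{Step 3: Continuity of the exponent}

\begin{proposition}\label{prop:cont}
On $\K$, the function $T$ is $1$-Lipschitz, and $G$ is continuous with
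$-1\le G\le c$.
\end{proposition}

\begin{proof}
Let $\varphi,\psi\in\K$ with $T(\psi)<T(\varphi)$. At $t=T(\psi)$, condition
\eqref{eq:K} gives
\[
T(\varphi)-T(\psi)\le1-\varphi(t)=\psi(t)-\varphi(t)\le\|\psi-\varphi\|,
\]
which is the first claim. Next, measure time backwards from $T(\varphi)$. Let
$f_\varphi(s)=g\big(\varphi(T(\varphi)-s)\big)$ for $0<s<T(\varphi)$, and
$f_\varphi(s)=0$ otherwise. Then $G(\varphi)=-1+\int_0^1f_\varphi(s)\dd s$, and
\eqref{eq:K} yields
\[
0\le f_\varphi(s)\le c-\log s,\qquad 0<s\le1 .
\]
The right-hand side has integral $c+1$, which proves the bounds on $G$.

Suppose that $\varphi_n\to\varphi$ in $\K$, so that
$T(\varphi_n)\to T:=T(\varphi)$. If $s>T$, then
$f_{\varphi_n}(s)=0=f_\varphi(s)$ for large $n$. If $0<s<T$ and $\varphi$ is
continuous at $T-s$, then $\varphi_n(T(\varphi_n)-s)\to\varphi(T-s)<1$, and so
$f_{\varphi_n}(s)\to f_\varphi(s)$. These two cases cover all but countably many
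$s$, because $\varphi$ is c\`adl\`ag. By dominated convergence,
$G(\varphi_n)\to G(\varphi)$.
\end{proof}

\subsection{Step 4: Identification of the rate function and conclusion}

\begin{proposition}\label{prop:rate}
We have $I=J-G$ on $\K$, and $I=+\infty$ outside $\K$.
\end{proposition}

\begin{proof}
If $\varphi\in\HH_L$, then $L(\varphi,\dot\varphi)$ is finite a.e. Thus
$\dot\varphi\ge1$ a.e.\ on $\{\varphi<1\}$ and $\dot\varphi=0$ a.e.\ on
$\{\varphi=1\}$. It follows that $\varphi$ is nondecreasing, reaches $1$ no later
than time $1$, and stays there. So $\HH_L\subset\HH\subset\K$. In particular
$I=+\infty$ outside $\K$, and $I=+\infty=J-G$ on $\K\setminus\HH$.

Now let $\varphi\in\HH$ and $T=T(\varphi)$. The chain rule on $[0,t]$, followed by
monotone convergence as $t\uparrow T$, gives
\[
-\int_0^T\dot\varphi\,\log(1-\varphi)\dd t=-\int_0^1\log(1-x)\dd x=1 .
\]
After time $T$ the cost is $L(1,0)=0$. Integrating \eqref{eq:split} over $[0,T)$, we
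obtain
\[
\int_0^1L(\varphi,\dot\varphi)\dd t
=J(\varphi)-\int_0^Tg(\varphi)\dd t+1=J(\varphi)-G(\varphi).
\]
Since $G(\varphi)$ is finite, this holds whether or not $J(\varphi)$ is finite. In
both cases the left-hand side is $I(\varphi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:size}]
We first prove the LDP on $\K$, by Varadhan's argument. For nonempty $A\subset\K$,
summing Proposition~\ref{prop:ratio} over $A\cap\mathcal P_N$ gives
\begin{equation}\label{eq:sandwich}
e^{N\inf_AG-o(N)}\,\PP(X^N\in A)\le\PP(Y^N\in A)
\le e^{N\sup_AG+o(N)}\,\PP(X^N\in A).
\end{equation}
We combine this with Propositions~\ref{prop:walk}, \ref{prop:cont} and
\ref{prop:rate}. Fix $\varepsilon>0$.

Let $O\subset\K$ be open and $\varphi\in O$. The set
$A=O\cap\{G>G(\varphi)-\varepsilon\}$ is open and contains $\varphi$, so
\[
\liminf_N\frac1N\log\PP(Y^N\in O)\ge G(\varphi)-\varepsilon-J(\varphi)
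=-I(\varphi)-\varepsilon .
\]
Let $F\subset\K$ be closed. As $G$ is bounded, $F$ is the union of finitely many
nonempty closed sets $F_j=F\cap\{j\varepsilon\le G\le(j+1)\varepsilon\}$,
$j\in\mathbb Z$. On $F_j$ we have $J=I+G\ge\inf_FI+j\varepsilon$, so
\[
\limsup_N\frac1N\log\PP(Y^N\in F)
\le\max_j\Big[(j+1)\varepsilon-\inf_{F_j}J\Big]\le\varepsilon-\inf_FI .
\]
Letting $\varepsilon\downarrow0$ gives the two bounds of the LDP. The function
$I=J-G$ is lower semicontinuous on $\K$, and $\{I\le a\}\subset\{J\le a+c\}$. Hence
its level sets are compact.

The inclusion of $\K$ in $D_E[0,1]$ is continuous for both the uniform and the
Skorohod topology, and $I=+\infty$ outside $\K$. The contraction principle applied
to this inclusion gives Theorem~\ref{thm:main}. Applied to the continuous map
$T:\K\to[0,1]$, it gives Corollary~\ref{cor:size}, because $T(Y^N)=T_N^*/N$.
\end{proof}

\end{document}
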